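# Estimating Tumor Burden on Whole-Slide Images by Concentrated Annotation: Minimax Rates without Gaussian Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partially subsampled multiple instance learning combines slide labels with a few patch annotations. Under a Gaussian model, the annotations change only the asymptotic variance. We ask how they should be spread over the slides when the feature distributions are unknown. We assume that patches are independent given their labels and that a known bounded score separates the two class means. Every positive slide contains a tumor patch, and a fixed share of them contain at most $k$. For a fixed bag size $M$, we find the minimax rate for the tumor fraction as a function of how many slides are annotated to each depth. With $n$ slides per class and $k<M$, about $\ell\le n$ labels sampled independently with comparable probabilities give exactly $\min\{\ell^{-1/2},n^{-1/(2k)}\}$, the better of the two sources used alone. Concentrating the same labels on a few slides gives
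$$\min_{0\le i<k}\big(n^{1/2}\ell^{\,2^i-1}\big)^{-1/(2^{i+1}-2+k-i)},$$
which no adaptive design improves. This rate has $k$ phases, and for $k\ge2$ it beats both sources whenever $n^{1/(2k)}\ll\ell\ll n$. For accurate scores and a small random set of annotated slides, we also determine the cost of a large $M$, up to constants in the exponent.

## 1. Introduction

A whole-slide image is too large to be analyzed in one piece. It is therefore cut into patches and treated as a bag of instances, which leads to multiple instance learning (MIL). Slide labels come with the routine diagnosis, whereas patch labels require extra work from a pathologist. How to spend a limited annotation budget is thus a basic design problem.

In this regard, Yu et al. (2026) developed a Gaussian mixture framework with instance-based, bag-based and subsampling-based estimators. The last one annotates patches independently, with probabilities that favor suspicious patches. All three estimators converge at the same rate. Other query strategies were studied empirically by Settles, Craven and Ray (2008), who query single instances, and by Carbonneau, Granger and Gagnon (2017), who query whole bags.

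However, the common rate depends on the Gaussian assumption, which Yu et al. (2026) suggest relaxing. Without it, their model with independent patch labels is not identifiable. The usual remedy in mixture proportion estimation is irreducibility (Blanchard, Lee and Scott, 2010). In our setting it says that no fraction of the tumor patches is distributed exactly like normal tissue. Zhu et al. (2023) replaced it by a tight upper bound on the posterior probability. Hirose, Narahara and Kanamori (2026) used conditional independence between feature blocks, and Vandermeulen and Scott (2019) used groups drawn from a single component.

MIL offers another source of identification: a positive slide contains at least one tumor patch. Yu et al. (2026, Section 5.4) examine this constraint and find it negligible for their estimators. Once Gaussianity is removed, the constraint is what identifies the model. It also concerns a slide as a whole. This raises our question: *are annotations worth more when they are placed on the same slide?*

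To answer it, we keep the conditional independence of the features and assume a known score that separates the class means. For fixed $M$, we obtain matching upper and lower bounds for every allocation of annotation depths (Theorem 2). For example, suppose that $M\ge3$ and that a fixed share of positive slides have at most two tumor patches. With a budget of $\sqrt n$ labels, the slide labels alone give the rate $n^{-1/4}$. So do the annotated data alone, and so does the best combination under independent subsampling with comparable probabilities. Concentrated annotation gives $n^{-1/3}$. Theorem 3 treats arbitrary $M$ when the score is accurate and the annotated slides are chosen at random and too few to suffice alone.

These results also bear on semi-supervised learning. Göpfert et al. (2019) constructed problems in which unlabeled data improve the supervised rate. Ţifrea et al. (2023) showed that, for symmetric two-Gaussian mixtures, no method beats the better of the supervised and unsupervised rates. In our model, the annotation design decides whether both can be beaten. The complex-analytic step in Theorem 3 is adapted from work on population recovery (Polyanskiy, Suresh and Wu, 2017; De, O'Donnell and Servedio, 2017). There the noise channel is known and no clean labels are available. Here the channel is the object of estimation.

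Section 2 gives the model and Section 3 the main results. Section 4 studies large bags and violations of the constraint. Sections 5 and 6 conclude. The proofs of the rate results are in the Appendices. The study is theoretical and contains no experiments.

## 2. The Distribution-Free Slide Model

We observe $n$ positive and $n$ negative slides, all independent, each with $M\ge2$ patches. The features $X'_{im}$ of a negative slide are independent draws from $F_0$. The $i$-th positive slide has a latent label vector $A_i\in\{0,1\}^M$ with
$$K_i=\sum_{m=1}^M A_{im}\ge1. \tag{1}$$
The common law of the $A_i$ is otherwise arbitrary, so heterogeneous mixing probabilities and spatial clustering are allowed. Given $A_i$, the features $X_{im}$ are independent with laws $F_{A_{im}}$. Both $F_0$ and $F_1$ are unknown.

Fix a score $\phi$ with values in $[0,1]$ that attains both endpoints, such as a pretrained patch classifier. Write $F\phi=\int\phi\,dF$. Our targets are the *contrast* and the *tumor fraction*,
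$$d=F_1\phi-F_0\phi,\qquad \pi=E(K)/M.$$
A random patch of a positive slide has the observable law $F_+=F_0+\pi(F_1-F_0)$. Either target therefore determines $F_1$.

Fix $d_0\in(0,2/3]$ and $q\in(0,1/2]$. For $1\le k\le M$, let $\mathcal P_k$ be the class of models with
$$d\ge d_0,\qquad P(K\le k)\ge q.$$
Thus $k$ measures the size of the small lesions in the cohort.

We call $\rho$ the minimax rate if two statements hold. For each $\alpha>0$, some procedure has error at most $C\rho$ with probability at least $1-\alpha$ throughout $\mathcal P_k$. Every procedure has error at least $c\rho$ with probability at least $1/3$ at some member of $\mathcal P_k$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ may depend on $M,k,q,d_0,\alpha$.

## 3. Methodology

### 3.1. Bag-based Identification

Define $W_{im}=\phi(X_{im})-\phi(X'_{im})$. Given $A_i$, these variables are independent with means $dA_{im}$. Hence
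$$E\prod_{m=1}^M(1-uW_{im})=E(1-ud)^K. \tag{2}$$

**Theorem 1.** *In the model of Section 2, suppose that $F_1\ne F_0$. Then the feature laws of the positive and negative slides determine $F_1$ and the law of $A_i$.*

*Proof.* Choose a score with $F_+\phi>F_0\phi$, so that $d>0$. By (1), the smallest positive root of (2) is $1/d$. This determines $d$, then $\pi=(F_+\phi-F_0\phi)/d$, and then $F_1$. Finally, $E\prod_{m\in S}W_{im}=d^{|S|}P(A_{im}=1\text{ for all }m\in S)$, and these probabilities determine the law of $A_i$. ∎

Mixing a fraction $\xi$ of $F_0$ into $F_1$ has the same effect on the features as deleting each tumor label with probability $\xi$. Such a thinning sometimes empties a slide, which (1) forbids. Point processes that cannot arise by thinning are a classical topic; see, for example, Yannaros (1988). If every lesion has at least $k$ patches, however, the forbidden event has probability at most $\xi^k$. Identification can therefore be weak.

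### 3.2. Subsampling-based Root Estimator

A *design* first sees all features and then visits positive slides one at a time, each at most once. At a visit it selects a set of patches and receives their labels. Its choices may be random and may depend on everything seen before.

Let $0\le\ell_1\le\dots\le\ell_{M-1}\le n$ be real numbers. The design *obeys this profile* if, for each $j$, at most $\ell_j$ slides end with $j$ or fewer unannotated patches. In particular, at most $\ell_{M-1}$ slides receive any annotation. With $1/0=\infty$, define
$$\varepsilon_j=\Big(n^{1/2}\prod_{i=j}^{k-1}\ell_i^{\,2^{i-j}}\Big)^{-1/(2^{k-j+1}-2+j)},\qquad \rho=\min\big\{\ell_{M-1}^{-1/2},\varepsilon_1,\dots,\varepsilon_k\big\}. \tag{3}$$
Note that $\varepsilon_k=n^{-1/(2k)}$.

The *nested design* puts the patches of each slide in random order. On slide $i\le\ell_{M-1}$ it annotates the first $M-j$ patches, where $j$ is the smallest index with $i\le\ell_j$. This design obeys the profile.

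Let $Z_j$ be the number of tumor patches among the first $M-j$ patches of a slide, and put $v_j=P(Z_j=0)$. By (1), $v_0=0$. For $1\le j<M$, let $\widehat v_j$ be the observed frequency of $\{Z_j=0\}$ on the first $N_j=\lfloor\ell_j\rfloor$ slides. For a constant $\tau$, define
$$U_0=0,\qquad U_j=\big(\widehat v_j^{1/2}+\tau N_j^{-1/2}\big)^2, \tag{4}$$
with $U_j=\infty$ if $N_j=0$.

The features give a second estimate of $v_j$ under each candidate contrast $1/u$, namely
$$\widehat V_j(u)=\frac1n\sum_{i=1}^n\binom Mj^{-1}\sum_{|S|=M-j}\ \prod_{m\in S}(1-uW_{im}).$$
Its mean is $V_j(u)=E(1-ud)^{Z_j}$, which equals $v_j$ at $u=1/d$. We take the first candidate at which the two sources are compatible:
$$\widehat u=\min\big\{u\in[1,1/d_0]:\ \widehat V_j(u)\le U_j+\tau n^{-1/2}\text{ for }0\le j<M\big\}. \tag{5}$$
Set $\widehat u=1/d_0$ if this set is empty. The estimators are $\widehat d=1/\widehat u$ and $\widehat\pi=\widehat u\,\overline W$, where $\overline W$ is the average of all $W_{im}$.

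**Theorem 2.** *Fix $M\ge2$. The following hold for every $n$ and every profile.*

*(i) For a suitable $\tau=\tau(M,d_0,\alpha)$ and every model in $\mathcal P_k$, the nested design gives $0\le\widehat d-d\le C\rho$ and $|\widehat\pi-\pi|\le C\rho$ with probability at least $1-\alpha$.*

*(ii) For every design obeying the profile and every estimator of $d$ or of $\pi$, there is a model in $\mathcal P_k$ under which the error is at least $c\rho$ with probability at least $2/5$.*

*(iii) If in addition $K\ge k\ge2$ almost surely, then (i) also holds with $\rho$ replaced by $\ell_{k-1}^{-1}+n^{-1/2}$.*

The proof is given in Appendices A and B. The theorem has several consequences.

First, the estimator uses neither $k$ nor $q$, so it adapts to both. It needs only the position of the first tumor patch in the random order. Yu et al. (2026) note that a pathologist may stop at the first positive patch when labeling a slide. For fixed $M$, recording where a random search stopped is already rate optimal.

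Second, every model has a smallest possible lesion size. By (iii), annotating $\sqrt n$ whole slides therefore restores the rate $n^{-1/2}$ at every fixed model with $d\ge d_0$.

Last, the case $k=2$ shows why the two sources reinforce each other. Let $p_1=P(K=1)$, and consider overstating the contrast by a relative amount $\varepsilon$. This implies that a fraction of about $\varepsilon p_1$ of the positive slides are empty, which the slide labels refute unless $\varepsilon p_1\lesssim n^{-1/2}$. It also raises the implied share of single-patch lesions by about $\varepsilon$, which $\ell$ annotated slides refute unless $\varepsilon\lesssim(p_1/\ell)^{1/2}$. Each test is strong where the other is weak. Eliminating $p_1$ gives $\ell\varepsilon^3\lesssim n^{-1/2}$. For larger $k$, the squaring is repeated at each lesion size, which produces the powers of two in (3).

### 3.3. Concentrated and Independent Subsampling

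We next compare two ways of spending the same budget, still with $M$ fixed.

**Corollary 1.** *Suppose that $1\le\ell\le n$ patch labels may be queried one at a time by an arbitrary adaptive rule. The minimax rate over $\mathcal P_k$, optimized over all rules, is*
$$\rho^*=\min_{0\le i<k}\big(n^{1/2}\ell^{\,2^i-1}\big)^{-1/(2^{i+1}-2+k-i)}. \tag{6}$$
*It is attained by fully annotating $\lfloor\ell/M\rfloor$ randomly chosen slides.*

**Corollary 2.** *Let $k<M$, $0<\gamma\le1$ and $\ell=n\gamma$. Suppose that, given the features, patches are annotated independently with known probabilities $\gamma_{im}\in[c_0\gamma,C_0\gamma]$, where $c_0,C_0>0$ are fixed. The minimax rate over $\mathcal P_k$ is $\min\{\ell^{-1/2},n^{-1/(2k)}\}$.*

The proofs are in Appendix C. The logistic probabilities of Yu et al. (2026) satisfy the condition of Corollary 2 whenever their linear score $X_{im}^\top\widehat\beta$ is bounded.

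For $k\ge2$, the terms $i=1$ and $i=k-1$ of (6) equal
$$n^{-1/(2k)}\big(n^{1/(2k)}/\ell\big)^{1/(k+1)}\qquad\text{and}\qquad \ell^{-1/2}(\ell/n)^{1/(2^{k+1}-2)}.$$
Concentration therefore beats both sources throughout $n^{1/(2k)}\ll\ell\ll n$. Each of the $k$ terms is the minimum on some range of budgets. Table 1 gives an example.

**Table 1.** Minimax rates for $k=3<M$.

| Budget | Concentrated | Independent |
|---|---|---|
| $1\le\ell\le n^{1/6}$ | $n^{-1/6}$ | $n^{-1/6}$ |
| $n^{1/6}\le\ell\le n^{3/10}$ | $(n^{1/2}\ell)^{-1/4}$ | $n^{-1/6}$ |
| $n^{3/10}\le\ell\le n^{1/3}$ | $(n^{1/2}\ell^3)^{-1/7}$ | $n^{-1/6}$ |
| $n^{1/3}\le\ell\le n$ | $(n^{1/2}\ell^3)^{-1/7}$ | $\ell^{-1/2}$ |

## 4. Robustness Analysis

### 4.1. Large Bag Size $M$

The constants above depend on $M$, and real slides have thousands of patches. We now show that, for an accurate score, $M$ matters only through the expected number of false alarms on a negative slide.

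For $1\le B\le M/8$, let $\mathcal P_k(B)$ consist of the models in $\mathcal P_k$ with $d\ge2/3$ and $M\cdot F_0\phi\le B$. Suppose that $\ell$ positive slides, chosen independently of the data, are fully annotated. For a target error $\varepsilon$, define
$$\delta=\max_{0\le i<k}\varepsilon^{k-i}(\ell\varepsilon^2)^{2^i-1},\qquad \Lambda=\min\big\{B,\ B^{1/3}\log^{2/3}(1/\varepsilon)\big\}.$$

**Theorem 3.** *Fix $\theta\in(0,2]$. There are positive constants $c,C,\bar\varepsilon$, depending only on $k,q,\alpha,\theta$, such that the following hold whenever $\varepsilon\le\bar\varepsilon$ and $1\le\ell\le\varepsilon^{\theta-2}$.*

*(i) If $n\ge C\delta^{-2}e^{C\Lambda}$, some estimator of $d$ has error at most $C\varepsilon$ with probability at least $1-\alpha$ throughout $\mathcal P_k(B)$.*

*(ii) If $\ell\le n\le\delta^{-2}e^{c\Lambda}$, every estimator of $d$ has error at least $c\varepsilon$ with probability at least $2/5$ at some member of $\mathcal P_k(B)$.*

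The estimator and the proof are in Appendix D. The equation $\delta=n^{-1/2}$ is equivalent to $\varepsilon=\rho^*$. In this range and for bounded $B$, the rate (6) thus holds uniformly in $M$, with $\ell$ now counting whole slides. Many false alarms multiply the required number of slides by $\exp\{\Theta(\Lambda)\}$.

### 4.2. The Nonemptiness Assumption about $A_i$

Random cropping can miss a small lesion, so (1) may hold only approximately. Suppose that $P(K=0)\le\zeta$ for a known $\zeta\le1/2$, and put $U_0=\zeta$ in (5). Then Theorem 2(i) remains true with $n^{1/2}$ in (3) replaced by $(n^{-1/2}+\zeta)^{-1}$; see Appendix A.2. In particular, a violation of order $n^{-1/2}$ does not change the upper bound. We claim no matching lower bound for larger $\zeta$.

## 5. Concluding Remarks

Three limitations deserve mention. First, identity (2) uses the conditional independence of the features, so spatially correlated feature noise is not covered. Second, the lower bounds concern an analyst who does not know the form of $F_0$ and $F_1$. They do not conflict with the parametric rates of a correctly specified Gaussian model. Third, adaptive choice of the annotated slides cannot improve the rate for fixed $M$, but whether it helps when $B$ is large remains open.

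## 6. Significance Statement

Annotation budgets are usually reported as a number of patches. Without a trusted feature model, that number does not determine the attainable accuracy. In our model, a thoroughly annotated slide can reveal how small a lesion is, and this makes all the unannotated slides more informative. Independently scattered labels do not yield this gain in the minimax rate.

## Appendix A. Upper Bounds in Theorem 2

### A.1. A Deterministic Lemma

Define
$$b_k(x)=1,\qquad b_j(x)=\ell_jx^2b_{j+1}(x)^2\quad(1\le j<k),\qquad \delta(x)=\max_{1\le j\le k}x^jb_j(x).$$
Each finite $\varepsilon_j$ solves $x^jb_j(x)=n^{-1/2}$. Hence $\rho$ is the largest $x$ with $\ell_{M-1}x^2\le1$ and $\delta(x)\le n^{-1/2}$. In particular, $n^{-1/2}\le\rho\le1$. Since $\delta$ is a maximum of monomials of degree at least one,
$$\delta(tx)\le t\,\delta(x)\qquad(0<t\le1). \tag{7}$$

**Lemma 1.** *Let $x,v_1,\dots,v_k\in[0,1]$ and $\eta>0$. Suppose that $v_k\gtrsim1$, that $\ell_jx^2\lesssim1$ for $j<k$, and that*
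$$x^jv_j\lesssim\eta\qquad(1\le j\le k), \tag{8}$$
$$x(v_{j+1}-v_j)\lesssim(v_j/\ell_j)^{1/2}+\ell_j^{-1}+\eta\qquad(1\le j<k,\ \ell_j>0). \tag{9}$$
*Then $\delta(x)\lesssim\eta$. The constant depends only on $k$ and the constants in the hypotheses.*

*Proof.* Write $b_j=b_j(x)$. Since $xv_j\lesssim(v_j/\ell_j)^{1/2}$, the left side of (9) may be replaced by $xv_{j+1}$.

Suppose that $b_i\lesssim v_i$ for all $i>j$, which is true for $j=k-1$. By (8), $x^ib_i\lesssim\eta$ for these $i$. If $j=0$ we are done. Otherwise (9) leaves three cases.

*Case 1: $\ell_jxb_{j+1}\lesssim1$.* This includes $\ell_j=0$. Then $b_j\lesssim xb_{j+1}$. Since $\ell_{j-1}\le\ell_j$, the same case holds at $j-1$, and so on. Hence $x^ib_i\lesssim x^{j+1}b_{j+1}\lesssim\eta$ for all $i\le j$.

*Case 2: $xb_{j+1}\lesssim\eta$.* Since $\ell_ix^2\lesssim1$, we have $b_i\lesssim b_{i+1}\lesssim1$ for all $i<k$. Hence $x^ib_i\lesssim xb_{j+1}\lesssim\eta$ for $1\le i\le j$.

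*Case 3: $xb_{j+1}\lesssim(v_j/\ell_j)^{1/2}$.* Then $b_j\lesssim v_j$, and we repeat the argument with $j-1$. ∎

### A.2. Proof of (i) and (iii)

The coefficient of $u^r$ in $\widehat V_j$ is an average of $n$ independent variables bounded by $\binom Mr$. Therefore
$$E\sup_{1\le u\le1/d_0}|\widehat V_j(u)-V_j(u)|\le(1+1/d_0)^Mn^{-1/2}.$$
If $N_j\ge1$, Chebyshev's inequality gives $|\widehat v_j-v_j|\le\tau(v_j/N_j)^{1/2}$ with probability at least $1-\tau^{-2}$. This implies $|\widehat v_j^{1/2}-v_j^{1/2}|\le\tau N_j^{-1/2}$. For large $\tau$, with probability at least $1-\alpha$, we thus have simultaneously
$$\sup_{j,u}|\widehat V_j-V_j|\le\frac{\tau}{\sqrt n},\qquad |\overline W-\pi d|\le\frac{\tau}{\sqrt n},\qquad v_j\le U_j\le\Big(\sqrt{v_j}+\frac{2\tau}{\sqrt{N_j}}\Big)^2\quad(j\ge1). \tag{10}$$

On this event $u=1/d$ is feasible in (5). Put $x=1-\widehat ud\in[0,1]$. Then $0\le\widehat d-d\le x$ and $|\widehat\pi-\pi|\lesssim x+n^{-1/2}$. Moreover,
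$$Ex^{Z_j}=V_j(\widehat u)\le U_j+2\tau n^{-1/2}. \tag{11}$$

The event $\{Z_{j+1}=0,\,Z_j>0\}$ has probability $v_{j+1}-v_j$ and implies $Z_j=1$. Also, $Z_j=0$ implies $K\le j$, and $Z_0=K$. Consequently,
$$Ex^{Z_j}\ge v_j+x(v_{j+1}-v_j),\qquad Ex^{Z_0}\ge x^jv_j. \tag{12}$$

Now (10)–(12) give (8) and (9) with $\eta=n^{-1/2}$. In fact (9) holds for every $1\le j<M$, because $N_j\ge\ell_j/2$ when $\ell_j\ge1$, and it is trivial when $0<\ell_j<1$.

At $j=M-1$ we have $v_M-v_{M-1}=\pi\ge1/M$. Together with $x\le1$ and $\ell_{M-1}\le n$, this gives $\ell_{M-1}x^2\lesssim1$. Also $v_k\ge q/\binom Mk$. Lemma 1 and (7) yield $x\lesssim\rho$, which proves (i).

Under the assumption of (iii), $v_{k-1}=0$. Then (9) at $j=k-1$ gives $x\lesssim\ell_{k-1}^{-1}+n^{-1/2}$. ∎

In the setting of Section 4.2, $1/d$ is still feasible and $\pi\ge1/(2M)$. The only change is that (8) holds with $\eta=n^{-1/2}+\zeta$, so Lemma 1 gives the claim made there.

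## Appendix B. Lower Bound in Theorem 2

### B.1. Two Nearby Models

In this subsection the implied constants depend only on $k$. Let $0<a\le1/8$, $\kappa\ge1$ and $0<\xi\le1/9$, with $\kappa\ell_{M-1}\xi^2\le1$.

Let $F_0$ and $F_1$ be supported on two points with scores 0 and 1, with $F_0\phi=a$ and $F_1\phi=7/8$. Put $F_1^\xi=(1-\xi)F_1+\xi F_0$. Define
$$w_k=1,\qquad w_j=j^{-4}\quad(k<j\le M),\qquad w_j=\max\{\xi w_{j+1},\ \kappa\ell_j\xi^2w_{j+1}^2\}\quad(1\le j<k).$$
Let $p_j=w_j/\sum_iw_i\asymp w_j$. This sequence is nondecreasing up to $k$ and decreasing afterwards, and $\sum_{j>k}p_j\le0.1$. By construction,
$$\ell_j\xi^2p_{j+1}^2/p_j\le1/\kappa\qquad(1\le j<k). \tag{13}$$

Let $\widetilde p_j=\sum_{i\ge j}\binom ij(1-\xi)^j\xi^{i-j}p_i$ be the thinned law, where $p_0=0$. We claim that
$$|\widetilde p_j-p_j|\lesssim\xi p_{j+1}\quad(1\le j<k),\qquad |\widetilde p_j-p_j|\le2j\xi p_j\quad(j\ge k), \tag{14}$$
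$$\widetilde p_0\le\xi,\qquad \widetilde p_0\lesssim\xi p_1\le\kappa^{2^k}\delta(\xi). \tag{15}$$

For $0\le j<k$ and $i>j$, the inequalities $w_r\ge\xi w_{r+1}$ give $\xi^{i-j}p_i\le9^{-(i-k)_+}\xi p_{j+1}$. Since $\binom ij\le i^k$, this proves the first part of (14) and the bound $\widetilde p_0\lesssim\xi p_1$. Clearly $\widetilde p_0=\sum_ip_i\xi^i\le\xi$.

For $j\ge k$, monotonicity and the identity $\sum_{i\ge j}\binom ij\xi^{i-j}=(1-\xi)^{-j-1}$ give $(1-\xi)^jp_j\le\widetilde p_j\le p_j/(1-\xi)$. This proves the second part of (14).

Finally, the first entry of the maximum defining $w_j$ is the larger exactly when $\kappa\ell_j\xi w_{j+1}\le1$. This condition persists as $j$ decreases. Hence, for some $i\le k$, we have $w_i=\kappa^{2^{k-i}-1}b_i(\xi)$ and $w_1=\xi^{i-1}w_i$. This completes (15).

We now define two models. Both have normal law $F_0$, and in both the tumor patches are placed uniformly at random given $K$.

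- **Model I** has tumor law $F_1^\xi$ and $K\sim p$.
- **Model II** has tumor law $F_1$ and $K\sim p'$, where $p'_j=\widetilde p_j/(1-\widetilde p_0)$ for $j\ge1$.

Both have contrast at least $2/3$ and belong to $\mathcal P_k$. Their contrasts differ by at least $3\xi/4$. Their tumor fractions satisfy $\pi_{\rm I}-\pi_{\rm II}=\pi_{\rm I}(\xi-\widetilde p_0)/(1-\widetilde p_0)\gtrsim\xi/M$, because $\xi-\widetilde p_0\ge(1-p_1)(\xi-\xi^2)$ and $p_1\le16/17$.

Let $Q_j$ be the feature law of a slide with $j$ uniformly placed patches from $F_1$ and the rest from $F_0$. The feature laws of a positive slide in the two models are
$$Q_{\rm I}=\sum_{j\ge0}\widetilde p_jQ_j,\qquad Q_{\rm II}=\sum_{j\ge1}p'_jQ_j.$$
Since $F_1^\xi\ge F_0/8$, we have $Q_{\rm I}\ge p_k8^{-k}Q_0$. Also $Q_{\rm II}-Q_{\rm I}=\widetilde p_0(Q_{\rm I}-Q_0)/(1-\widetilde p_0)$. Therefore
$$\chi^2(Q_{\rm II}\|Q_{\rm I})\lesssim\widetilde p_0^{\,2}. \tag{16}$$

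### B.2. Proof of (ii)

Take $a=1/8$. Constants may now depend on $M$, but not on $\kappa$. Put $r=dF_1/dF_0$ and $r_\xi=dF_1^\xi/dF_0$. Both lie in $[1/7,7]$, and they differ by at most $6\xi$.

Given the features of a slide, the posterior probability that its tumor set is $T\ne\emptyset$ is proportional to
$$g(T)=\frac{p_{|T|}}{\binom M{|T|}}\prod_{m\in T}r_\xi(X_m)\ \text{ in Model I},\qquad g'(T)=\frac{\widetilde p_{|T|}}{\binom M{|T|}}\prod_{m\in T}r(X_m)\ \text{ in Model II}.$$
The totals $G$ and $G'$ of these weights are of order one.

Suppose that a set $S$ of $M-s$ patches is annotated. For $O\subseteq S$, let $g_O$ and $g'_O$ be the sums of the weights over all $T$ with $T\cap S=O$. The largest such $T$ has size $j=|O|+s$. By (14), there are three cases.

- If $j=0$, both sums vanish.
- If $1\le j<k$, then $g_O\gtrsim p_j$ and $|g'_O-g_O|\lesssim\xi p_{j+1}$.
- If $j\ge k$, then $g_O\gtrsim1$ and $|g'_O-g_O|\lesssim\xi$.

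For every value of the features, the $\chi^2$ divergence between the laws of the revealed labels is therefore at most
$$\frac{G}{G'^2}\sum_O\frac{(g'_O-g_O)^2}{g_O}\lesssim\xi^2+\sum_{j=\max(s,1)}^{k-1}\frac{\xi^2p_{j+1}^2}{p_j}.$$

Given all features, labels on different slides are independent. At most $\ell_j$ visits have $s\le j$, and the negative slides have the same law in both models. The chain rule, the inequality $\mathrm{KL}\le\chi^2$, and (13), (15), (16) now bound the Kullback–Leibler divergence of the whole experiment by
$$C\big\{n\kappa^{2^{k+1}}\delta(\xi)^2+\ell_{M-1}\xi^2+1/\kappa\big\}.$$

Choose $\kappa$ large and then $\xi=c\rho$ with $c$ small. The conditions of B.1 hold, and by (7) the bound is at most $1/50$. By Pinsker's inequality, the total variation distance is at most $1/10$. Every estimator thus misses by at least half the separation with probability at least $0.45$ in one of the two models. ∎

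## Appendix C. Proofs of the Corollaries

Multiplying the entries of a profile by factors of order one changes $\rho$ by a factor of order one.

*Proof of Corollary 1.* Any adaptive rule can be simulated by annotating a whole slide when the rule first touches it. This design obeys the profile $\ell_j\equiv\ell$. Conversely, $\lfloor\ell/M\rfloor$ whole slides supply the nested design for $\ell_j\equiv\ell/M$. For the profile $\ell_j\equiv\ell$ we have $\varepsilon_1\le\ell^{-1/2}$, so (3) becomes (6) with $i=k-j$. Theorem 2 gives the result. ∎

To see that all $k$ phases occur, note that the ratio of terms $i+1$ and $i$ of $\delta(x)$ is $(\ell x^2)^{2^i}/x$. This decreases in $i$ when $\ell x^2<1$. By varying $\ell x^2$, it can be made to cross one at any index.

*Proof of Corollary 2.* The expected number of slides with at most $j$ unannotated patches is at most $Cn\gamma^{M-j}$. By Markov's inequality, for large $C'$ the profile $\min\{n,C'n\gamma^{M-j}\}$ is obeyed with probability at least $0.95$. Modify the design so that it annotates nothing otherwise. Theorem 2(ii) then gives the lower bound $c\rho$ with probability at least $0.35$, where $\rho$ may be computed from $\ell_j=n\gamma^{M-j}$.

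Put $x=\min\{\ell^{-1/2},n^{-1/(2k)}\}$. For $j<k<M$ we have $\ell_jx^2\le\gamma$. Hence $b_j(x)\le\gamma$ and $x^jb_j(x)\le x\gamma\le n^{-1/2}$. Also $x^k\le n^{-1/2}$. It follows that $\rho=x$.

For the upper bound, choose one patch uniformly on each slide. If it was annotated, retain its label with probability $c_0\gamma/\gamma_{im}$. This yields one random label on each of $N\sim\mathrm{Bin}(n,c_0\gamma)$ slides, selected independently of the data. Theorem 2(i) gives the error bound $C\min\{N^{-1/2},n^{-1/(2k)}\}$. If $\ell$ exceeds a large constant, then $N\ge c_0\ell/2$ with high probability. Otherwise $x\asymp n^{-1/(2k)}$. ∎

## Appendix D. Proof of Theorem 3

Here $\ell_j\equiv\ell$, so $\delta=\delta(\varepsilon)\in[\varepsilon^k,\varepsilon]$. No constant depends on $M$ or $B$.

### D.1. Upper Bound

*Step 1: estimating a generating function.* Define
$$\widehat H(z)=\frac1n\sum_{i=1}^n\prod_{m=1}^M\{1+(z-1)W_{im}\}.$$
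Its mean $H(z)=E(1-d+dz)^K$ is a probability generating function. For $|z|=1$,
$$|1+(z-1)W_{im}|^2=1+|z-1|^2(W_{im}^2-W_{im})\le1+2|z-1|^2\phi(X'_{im}).$$
Hence $E|\widehat H(z)-H(z)|^2\le n^{-1}e^{2B|z-1|^2}$.

Let $\lambda$ be the uniform law on the unit circle, and put $\|f\|^2=\int|f|^2e^{-2B|z-1|^2}d\lambda$. Let $\widetilde H$ be the projection of $\widehat H$, in this norm, onto the convex set of probability generating functions of degree at most $M$. Then $f=\widetilde H-H$ satisfies $|f|\le2$ on the closed unit disc. It also satisfies $\|f\|^2\le\tau^2/n$ with probability at least $1-\tau^{-2}$.

*Step 2: moving inside the disc.* On that event, we show that $|f(z_0)|\le\delta$ whenever $|z_0|\le3/4$. The Poisson kernel at $z_0$ lies in $[1/7,7]$. Put $L=\log(2/\delta)\asymp\log(1/\varepsilon)$.

If $B\le L$, then $B\lesssim\Lambda$, and $|f(z_0)|^2\le7e^{8B}\tau^2/n\le\delta^2$.

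If $B>L$, put $t=(L/B)^{1/3}$. The arc $\{|\arg z|\le t\}$ has harmonic measure $\omega\ge t/22$ from $z_0$. The function $\log|f/2|$ is subharmonic and nonpositive, so Jensen's inequality on the arc gives
$$\log\frac{|f(z_0)|}2\le\frac\omega2\log\frac{7\tau^2e^{2Bt^2}}{\omega n}.$$
The right side is at most $-L$ once $n\ge7\tau^2\exp(2Bt^2+3L/\omega)$. This holds because $Bt^2=L/t=B^{1/3}L^{2/3}\lesssim\Lambda$.

*Step 3: the estimator.* For $u\in[1,3/2]$ and $0\le j<k$, redefine $\widehat V_j(u)$ as the sum of the coefficients of $z^0,\dots,z^j$ in $\widetilde H(1-u+uz)$. Define $V_j(u)$ likewise from $H$. Cauchy's estimate on $|z|=1/6$ gives $|\widehat V_j-V_j|\le6^k\delta$.

Redefine $v_j=P(K\le j)$, and compute $U_j$ by (4) from the $\ell$ annotated slides. Let $\widetilde d$ be the average, over those slides, of $W_{im}$ at the first tumor patch. It has mean $d$ and variance at most $1/\ell$. Let $\widehat u$ be the smallest $u\in[1,3/2]$ such that
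$$1/u\le\widetilde d+\tau\ell^{-1/2}\qquad\text{and}\qquad\widehat V_j(u)\le U_j+6^k\delta\quad(0\le j<k),$$
or $3/2$ if there is none. Put $\widehat d=1/\widehat u$.

For large $\tau$, with probability at least $1-\alpha$, Step 2 applies, the bounds on $U_j$ in (10) hold, and $|\widetilde d-d|\le\tau\ell^{-1/2}$. Then $1/d$ is feasible, and $x=1-\widehat ud$ satisfies $0\le x\le3\tau\ell^{-1/2}$.

Since $H(1-\widehat u+\widehat uz)=E\{x+(1-x)z\}^K$, the number $V_j(\widehat u)$ is the probability that at most $j$ tumor patches remain when each is deleted with probability $x$. Hence
$$V_j(\widehat u)\ge v_j+x(v_{j+1}-v_j),\qquad V_0(\widehat u)\ge x^jv_j.$$
Also $v_k\ge q$. Lemma 1 gives $\delta(x)\lesssim\delta(\varepsilon)$, and (7) gives $0\le\widehat d-d\le x\lesssim\varepsilon$. ∎

### D.2. Lower Bound

For a polynomial $R=\sum_jR_jz^j$, put $\|R\|_*=\sum_j(1+j)^4|R_j|$. This norm is submultiplicative. The next lemma is a weighted variant of the polynomials with a high-order zero studied by Borwein, Erdélyi and Kós (1999).

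**Lemma 2.** *There is an absolute constant $C_1>1$ with the following property. For each $J\ge1$ there is a real polynomial $R^{[J]}$ of degree at most $7J^2$, with $R^{[J]}(0)=1$, $\|R^{[J]}\|_*\le C_1$, and a zero of order at least $J$ at 1.*

*Proof.* Let $\mathcal N=\{1,4,\dots,J^2\}\cup\{2,3,5,6,7\}$, and put
$$R^{[J]}(z)=1-\sum_{y\in\mathcal N}c_yz^y,\qquad c_y=\prod_{y'\in\mathcal N\setminus\{y\}}\frac{y'}{y'-y}.$$
By Lagrange interpolation, $\psi(0)=\sum_yc_y\psi(y)$ for every polynomial $\psi$ of degree below $J+5$. Taking $\psi(y)=\binom yi$ gives the zero at 1.

For $y=i^2$, the other square nodes contribute the factor $2(J!)^2/\{(J-i)!(J+i)!\}\le2$ to $|c_y|$. The five extra nodes contribute $O(i^{-10})$. For an extra node $y$, the product $\prod_i|1-y/i^2|^{-1}$ converges, so $c_y=O(1)$. Thus $\|R^{[J]}\|_*\lesssim1+\sum_ii^{-2}$. ∎

*Step 1: the models.* Use Model I of B.1 with $a=B/M$ and $\xi=c'\varepsilon$, where $c'\le\kappa^{-1/2}$ is chosen at the end. For a small constant $c_1=c_1(\theta)$, put
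$$\nu=\big\lfloor c_1\min\{B,\log(1/\varepsilon)\}\big\rfloor.$$
If $\nu=0$ and $\bar\varepsilon$ is small, then $B$ and $\Lambda$ are bounded, and we keep Model II of B.1.

If $\nu\ge1$, put $J=\lfloor(c_1B/\nu)^{1/3}\rfloor\ge1$ and $R=(R^{[J]})^\nu$. Then $R$ has a zero of order at least $\nu J\gtrsim\Lambda$ at 1. For small $c_1$, its degree $D$ and its norm satisfy
$$D\le7\nu J^2\le M/2,\qquad \|R\|_*\le C_1^\nu\le\varepsilon^{-\theta/4},\qquad \frac{eD^2}{B\nu J}\le49ec_1\le\frac1{eC_1^2}. \tag{17}$$
Replace the count law of Model II by $p'_j=\widetilde p_j-\widetilde p_0R_j$. Then $p'_0=0$ and $\sum_jp'_j=1$.

We check that $p'\ge0$ for small $\bar\varepsilon$. For $1\le j<k$, (15) gives $\widetilde p_j\gtrsim p_1\gtrsim\widetilde p_0/\varepsilon$, whereas $|R_j|\le\varepsilon^{-1/2}$. For $k\le j\le D$,
$$\widetilde p_j\ge p_{2j}\sum_{i=j}^{2j}\binom ij(1-\xi)^{j+1}\xi^{i-j}\ge p_{2j}/2\gtrsim j^{-4}.$$
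The middle step is Markov's inequality for a negative binomial variable with mean $(j+1)\xi/(1-\xi)$. On the other hand, $\widetilde p_0|R_j|\le\varepsilon^{1/2}j^{-4}$.

Thus $p'$ is a probability law. It has bounded mean, and $\sum_{j>k}p'_j\le0.1+\varepsilon^{1/2}$. Both models belong to $\mathcal P_k(B)$.

*Step 2: unannotated slides.* Suppose that $\nu\ge1$. Let $h=dF_1/dF_0-1$, so that $F_0h=0$ and $F_0h^2\le1/a$. Let $e_i$ be the $i$-th elementary symmetric polynomial in $h(X_1),\dots,h(X_M)$. Under $Q_0$ the $e_i$ are orthogonal, with $Ee_i^2\le\binom Mia^{-i}$. Expanding the likelihood ratio gives
$$\frac{dQ_j}{dQ_0}=\sum_i\frac{\binom ji}{\binom Mi}\,e_i.$$

We have $Q_{\rm II}-Q_{\rm I}=-\widetilde p_0\sum_jR_jQ_j$. The sum $\sum_jR_j\binom ji$ vanishes for $i<\nu J$, and its absolute value is always at most $C_1^\nu\binom Di$. Using $Q_{\rm I}\gtrsim Q_0$, the bounds $\binom Di/\binom Mi\le(D/M)^i$ and $\binom Di\le(eD/i)^i$, and (17), we obtain
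$$\chi^2(Q_{\rm II}\|Q_{\rm I})\lesssim\widetilde p_0^{\,2}C_1^{2\nu}\sum_{i=\nu J}^D\frac{\binom Di^2}{\binom Mi a^i}\le\widetilde p_0^{\,2}C_1^{2\nu}\sum_{i\ge\nu J}\Big(\frac{eD^2}{Bi}\Big)^i\le2\widetilde p_0^{\,2}e^{-\nu J}.$$
Hence $\chi^2(Q_{\rm II}\|Q_{\rm I})\lesssim\widetilde p_0^{\,2}e^{-c\Lambda}$. When $\nu=0$, the same bound follows from (16).

*Step 3: annotated slides.* The divergence of one fully annotated slide, including its features, is
$$\mathrm{KL}(p'\|p)+E_{\rm II}(K)\,\mathrm{KL}(F_1\|F_1^\xi)\le\chi^2(p'\|p)+C\xi^2.$$
By (13) and (14), $\sum_{j\ge1}(\widetilde p_j-p_j)^2/p_j\lesssim1/(\kappa\ell)+\xi^2$. Next,
$$\sum_{j\ge1}(p'_j-\widetilde p_j)^2/p_j\lesssim\xi^2\varepsilon^{-\theta/2}.$$
Indeed, the left side is $O(\widetilde p_0^{\,2})$ if $\nu=0$, and $O(\widetilde p_0^{\,2}\|R\|_*^2/p_1)$ if $\nu\ge1$, so (15) and (17) apply. Since $\ell\le\varepsilon^{\theta-2}$, the annotated slides together contribute at most $C(1/\kappa+c'^2)$.

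*Step 4: conclusion.* By (7) and (15), $\widetilde p_0\lesssim\kappa^{2^k}c'\delta$. If $n\le\delta^{-2}e^{c\Lambda}$, the total divergence is therefore at most $C(\kappa^{2^{k+1}}c'^2+1/\kappa)$. Choose $\kappa$ large and then $c'$ small, so that this is at most $1/50$. The contrasts differ by at least $3c'\varepsilon/4$, and the proof ends as in B.2. ∎

## References

Blanchard, G., Lee, G. and Scott, C. (2010). Semi-supervised novelty detection. *Journal of Machine Learning Research* 11, 2973–3009.

Borwein, P., Erdélyi, T. and Kós, G. (1999). Littlewood-type problems on [0,1]. *Proceedings of the London Mathematical Society* 79, 22–46.

Carbonneau, M.-A., Granger, E. and Gagnon, G. (2017). Bag-level aggregation for multiple instance active learning in instance classification problems. arXiv:1710.02584.

De, A., O'Donnell, R. and Servedio, R. (2017). Sharp bounds for population recovery. arXiv preprint.

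Göpfert, C., Ben-David, S., Bousquet, O., Gelly, S., Tolstikhin, I. and Urner, R. (2019). When can unlabeled data improve the learning rate? arXiv:1905.11866.

Hirose, Y., Narahara, A. and Kanamori, T. (2026). Mixture proportion estimation and weakly-supervised kernel test for conditional independence. arXiv:2604.07191.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.

Settles, B., Craven, M. and Ray, S. (2008). Multiple-instance active learning. *Advances in Neural Information Processing Systems* 20.

Ţifrea, A., Yüce, G., Sanyal, A. and Yang, F. (2023). Can semi-supervised learning use all the data effectively? A lower bound perspective. arXiv:2311.18557.

Vandermeulen, R. A. and Scott, C. (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics* 47, 2704–2733.

Yannaros, N. (1988). On Cox processes and gamma renewal processes. *Journal of Applied Probability* 25, 423–427.

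Yu, B., Li, X., Zhou, J. and Wang, H. (2026). Detecting breast carcinoma metastasis on whole-slide images by partially subsampled multiple instance learning. arXiv:2604.17254.

Zhu, Y., Fjeldsted, A., Holland, D., Landon, G., Lintereur, A. and Scott, C. (2023). Mixture proportion estimation beyond irreducibility. arXiv:2306.01253.
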